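\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof that Neural ODE Learn the\\ Inverse Modified Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural ordinary differential equation (Neural ODE) is trained through a numerical solver, and the solver affects which vector field is learned. Zhu, Jin, Zhu and Tang proved that, for a Runge-Kutta solver with step $h$, the learned field agrees with a truncation of the inverse modified differential equation (IMDE) up to $e/(e-1)$ times the learning loss and a term of size $e^{-\gamma/h^{1/q}}$. Their proof rests on a delicate induction over the coefficients of the IMDE. In this paper, we give a short, self-contained proof without that induction. We compare an arbitrary field with a defect correction iteration, and apply the resulting inequality once to the truncated IMDE and once to the learned field. The argument also yields (i) the optimal exponent $q=1$, where the original proof has $q>15$; (ii) explicit constants.
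\end{abstract}

\section{Introduction}
Neural ODE \citep{chen2018} fit a vector field $f_\theta$ to observations of the flow of an unknown field $f$. Since the flow of $f_\theta$ is computed numerically, training drives $f_\theta$ towards a field whose \emph{numerical} flow is the exact flow of $f$. As a formal power series in the step $h$, there is exactly one such field. It defines the inverse modified differential equation (IMDE).

The series usually diverges, so this observation needs a quantitative form. That is the main theorem of \citet[Theorem 3.1]{zhu2022}: if $f$ and $f_\theta$ are analytic and bounded, then $f_\theta$ is close to a suitable truncation of the IMDE. Their proof has four parts. It identifies the IMDE of a composed method (Lemma B.1), proves stability estimates for Runge-Kutta methods (Lemma B.3), bounds the coefficients and the defect of the truncated IMDE (Lemma B.4), and compares this truncation with $f_\theta$ on nested balls. The third part is the difficult one. It is an induction over all orders and a continuum of domains, with several tuned parameters and a numerically maximized sum, and it introduces the exponent $q$.

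Our observation is that the stability estimate and the nested balls are enough. They produce a bounded analytic function $G$ of the complex step, together with an inequality which says that every bounded field with a small defect is close to $G$. As the step tends to zero, this inequality shows that the truncated IMDE is a Taylor polynomial of $G$. At the actual step, it shows that the learned field is close to $G$. Cauchy's estimate for the Taylor remainder then finishes the proof. The results are as follows:
\begin{itemize}
\item The theorem of \citet{zhu2022} is proved under its original hypotheses, for explicit and implicit methods and any number of compositions, with the same factor $e/(e-1)$.
\item The remainder $e^{-\gamma/h^{1/q}}$ improves to $e^{-\gamma/h}$, and an example shows that the power of $h$ cannot be improved further.
\item The $\Oh(h^p)$ bound between the learned and the true field is the same estimate at another truncation index.
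\end{itemize}

\subsection{Related Works}
The series defining the IMDE is that of the modifying integrators of \citet{chartier2007}. Its use for learned dynamics, and the theorem studied here, are due to \citet{zhu2020,zhu2022}, who give the same argument in both papers. \citet{zhu2023} obtained a bound of the same sub-exponential form for unrolled implicit schemes. \citet{zhuwu2022} treated linear multistep methods, for which the defining relation is linear in the unknown field, and \citet{jiang2026} built a training objective on modified equations. We know of no earlier proof for Runge-Kutta methods that avoids the coefficient induction or reaches $q=1$. Two of our ingredients are adapted from \citet{zhu2022}: Lemma~\ref{lem:rk} is a variant of their Lemma B.3, and the recursion on nested balls appears in their last step. Both are proved here in full.

For the forward problem of approximating a near-identity map by a flow, exponentially small bounds are classical \citep{neishtadt1984,benettin1994,hairer1997,reich1999}. The device of making $\Oh(1/h)$ corrections on shrinking complex domains goes back at least to \citet{neishtadt1984}. Closest in spirit to our argument is the short proof of \citet{gelfreich2024}, who replace the formal series by a bounded analytic function with the same Taylor polynomial. Their function is an interpolation formula specific to the forward problem. Ours comes from defect correction, a standard iteration surveyed by \citet{bohmer1984}. \citet{agocs2022} analyzed such an iteration on nested complex balls for a Riccati equation.

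\section{Preliminaries}\label{sec:pre}
Let $\norm{\cdot}$ be the maximum norm on $\C^D$, let $\B(y,\delta)\subset\C^D$ be the open ball with center $y$ and radius $\delta$, and put $\norm{g}_U=\sup_{y\in U}\norm{g(y)}$. We write $\phi_{t,f}$ for the time-$t$ flow of $\dot y=f(y)$. One step of a Runge-Kutta method for a field $g$ is
\begin{equation*}
v_i=y+h\sum_{j=1}^I a_{ij}g(v_j)\quad(1\le i\le I),\qquad \Phi_{h,g}(y)=y+h\sum_{i=1}^I b_ig(v_i),
\end{equation*}
where the stages $v_i$ are sought in the ball on which $g$ is assumed analytic and bounded. As in the definition of the IMDE by \citet{zhu2022}, the method is consistent, that is, $\sum_ib_i=1$. We set
\begin{equation*}
\mu=\max\Big\{\sum_i|b_i|,\ \max_i\sum_j|a_{ij}|\Big\}\ge1 .
\end{equation*}

Besides the contraction principle and the analyticity of uniform limits of analytic functions, we use two textbook facts.
\begin{itemize}
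\item \emph{Cauchy's estimate.} If $G(z)=\sum_kG_kz^k$ is analytic and bounded by $M$ for $|z|<\rho$, then $\norm{G_k}\le M\rho^{-k}$.
\item \emph{Existence of the complex flow.} If $f$ is analytic and bounded by $m$ on $\B(x,r_1+r_2)$, then $\phi_{t,f}(y)$ is analytic for $|t|<r_2/m$ and $y\in\B(x,r_1)$, and $\norm{\phi_{t,f}(y)-y}\le m|t|$.
\end{itemize}

\subsection{Neural ODE}
The data are values of $\phi_{T,f}$, and training fits them by $(\Phi_{h,f_\theta})^S$, the composition of $S$ steps of size $h=T/S$. Listing the $SI$ stages of these steps consecutively gives
\begin{equation}\label{eq:solver}
v_i=y+h\sum_{j=1}^{SI}\alpha_{ij}g(v_j),\qquad (\Phi_{h,g})^S(y)=y+Sh\sum_{i=1}^{SI}\beta_ig(v_i).
\end{equation}
Here $\beta$ consists of $S$ copies of $b/S$, and each row of $\alpha$ consists of at most $S-1$ copies of $b$, one row of $a$, and zeros. Hence
\begin{equation*}
\sum_i\beta_i=1,\qquad \sum_i|\beta_i|\le\mu,\qquad \sum_j|\alpha_{ij}|\le S\mu .
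\end{equation*}

\section{Main Results}

\subsection{Inverse Modified Differential Equations}\label{sec:imde}
The IMDE is $\dot y=f_h(y)$, where $f_h=\sum_{k\ge0}h^kf_k$ is the formal series with $\Phi_{h,f_h}=\phi_{h,f}$. By consistency, the coefficient of $h^{k+1}$ in $\Phi_{h,f_h}$ is $f_k$ plus a polynomial in $f_0,\dots,f_{k-1}$ and their derivatives. So the $f_k$ are determined one after another, $f_0=f$, and each $f_k$ is analytic wherever $f$ is.

Write $f_h^K=\sum_{k=0}^Kh^kf_k$. For analytic $f$, the maps $\Phi_{h,f_h^K}$ and $\phi_{h,f}$ are analytic in $(h,y)$ near $h=0$, reduce to the identity at $h=0$, and have the same Taylor coefficients through $h^{K+1}$. By the chain rule the same holds for their $S$-fold compositions. Thus, for each fixed $K$,
\begin{equation}\label{eq:formal}
(\Phi_{z,f_z^K})^S-\phi_{Sz,f}=\Oh(z^{K+2})\qquad\text{as } z\to0\text{ in }\C,
\end{equation}
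uniformly on compact subsets of the domain of $f$. We will need no information about the implied constant.

\subsection{Rigorous Analysis}
\begin{theorem}\label{thm:main}
Let $x\in\R^D$ and $r_1,r_2,m>0$, and let $f$ and $f_\theta$ be analytic and bounded by $m$ on $\B(x,r_1+r_2)$. Let the solver consist of $S$ steps of size $h=T/S$ of a consistent Runge-Kutta method, and put
\begin{equation*}
\Loss=\frac{1}{Sh}\norm{(\Phi_{h,f_\theta})^S-\phi_{Sh,f}}_{\B(x,r_1)},\qquad T_0=\frac{\min\{r_1,r_2\}}{24e\mu^2m}.
\end{equation*}
If $0<T<T_0$ and $K=\lfloor T_0/T\rfloor-1$, then
\begin{equation*}
\norm{f_\theta(x)-f_h^K(x)}\le13\,m\,e^{-T_0/T}+\frac{e}{e-1}\Loss .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:rk}--\ref{app:main}.
\end{proof}

This is Theorem 3.1 of \citet{zhu2022}, whose bound reads $c_1me^{-\gamma/h^{1/q}}+\frac{e}{e-1}\Loss$, with
\begin{equation*}
c_1=13,\qquad\gamma=T_0/S,\qquad q=1 .
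\end{equation*}
As required there, the constants depend only on $r_1/m$, $r_2/m$, $S$ and the method. For comparison, the original proof takes $q\ge\ln4/\ln(1/0.912)>15$.

\subsection{The Discrepancy between $f_\theta$ and $f$}
Our estimate holds for every smaller truncation index as well (Lemma~\ref{lem:trunc}). The index $p-1$ gives the error bound in Theorem 3.2 of \citet{zhu2022}, with an explicit constant.
\begin{theorem}\label{thm:order}
In the setting of Theorem~\ref{thm:main}, if the method has order $p\ge1$, then
\begin{equation*}
\norm{f_\theta(x)-f(x)}\le2m\Big(\frac{pS}{T_0}\Big)^ph^p+\frac{e}{e-1}\Loss .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Discussion on Theorem~\ref{thm:main}}
The exponent $q=1$ is optimal. To see this, we adapt the aliasing in Example 3.5 of \citet{zhu2022}, damping the oscillation until it satisfies the hypotheses.

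\begin{example}
Take any consistent Runge-Kutta method, $S\ge2$, $D=2$ and $x=0$. With $R=r_1+r_2$ and $\omega=2\pi/(mT)$, let
\begin{equation*}
f(y)=(m,\,0),\qquad f_\theta(y)=\big(m,\ me^{-\omega R}\cos\omega y_1\big).
\end{equation*}
Both fields are bounded by $m$ on $\B(0,R)$. The method is exact for constant fields, so $f_h^K=f$ for all $K$. When the solver is applied to $f_\theta$, the argument of the cosine at each stage advances by $\omega mh=2\pi/S$ from one step to the next. The cosines therefore cancel over the $S$ steps, and $\Loss=0$. Nevertheless,
\begin{equation*}
\norm{f_\theta(0)-f_h^K(0)}=m\,e^{-2\pi R/(mT)}\qquad\text{for every }K .
\end{equation*}
So the theorem fails for every $q<1$, and for $q=1$ the factor $1/S$ in $\gamma$ is necessary.
\end{example}

\citet{zhu2022} note that their theorem extends to other integrators that satisfy suitable analytic estimates. Our proof extends in the same way, since the Runge-Kutta form is used only in Lemma~\ref{lem:rk}. Appendix~\ref{app:general} gives the details.

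\section{Conclusion and Limitations}
We have shown that one comparison inequality controls both the truncation of the IMDE and its distance from the learned field. This shortens the proof of the theorem of \citet{zhu2022} and makes the remainder exponentially small.

The hypotheses are unchanged, so the loss is still measured on a complex ball and the step is still fixed. We have not optimized the numerical constants.

\begin{thebibliography}{99}

\bibitem[Agocs and Barnett(2022)]{agocs2022}
F.~J. Agocs and A.~H. Barnett. An adaptive spectral method for oscillatory second-order linear ODEs with frequency-independent cost. arXiv:2212.06924, 2022.

\bibitem[Benettin and Giorgilli(1994)]{benettin1994}
G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74:1117--1143, 1994.

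\bibitem[B\"ohmer et~al.(1984)]{bohmer1984}
K.~B\"ohmer, P.~Hemker, and H.~J. Stetter. The defect correction approach. \emph{Computing}, Suppl.~5:1--32, 1984.

\bibitem[Chartier et~al.(2007)]{chartier2007}
P.~Chartier, E.~Hairer, and G.~Vilmart. Numerical integrators based on modified differential equations. \emph{Math. Comp.}, 76:1941--1953, 2007.

\bibitem[Chen et~al.(2018)]{chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Gelfreich and Vieiro(2024)]{gelfreich2024}
V.~Gelfreich and A.~Vieiro. On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.

\bibitem[Hairer and Lubich(1997)]{hairer1997}
E.~Hairer and C.~Lubich. The life-span of backward error analysis for numerical integrators. \emph{Numer. Math.}, 76:441--462, 1997.

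\bibitem[Jiang et~al.(2026)]{jiang2026}
H.~Jiang, Y.~Guo, A.~Zhu, and Q.~Li. Accelerating dynamical systems simulation via modified-equation-aware learning. arXiv:2612.01280, 2026.

\bibitem[Neishtadt(1984)]{neishtadt1984}
A.~I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.}, 48:133--139, 1984.

\bibitem[Reich(1999)]{reich1999}
S.~Reich. Backward error analysis for numerical integrators. \emph{SIAM J. Numer. Anal.}, 36:1549--1570, 1999.

\bibitem[Zhu et~al.(2020)]{zhu2020}
A.~Zhu, P.~Jin, B.~Zhu, and Y.~Tang. Inverse modified differential equations for discovery of dynamics. arXiv:2009.01058, 2020.

\bibitem[Zhu et~al.(2022a)]{zhu2022}
A.~Zhu, P.~Jin, B.~Zhu, and Y.~Tang. On numerical integration in neural ordinary differential equations. In \emph{International Conference on Machine Learning}, 2022. arXiv:2206.07335.

\bibitem[Zhu et~al.(2022b)]{zhuwu2022}
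A.~Zhu, S.~Wu, and Y.~Tang. Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning. arXiv:2209.12123, 2022.

\bibitem[Zhu et~al.(2023)]{zhu2023}
A.~Zhu, T.~Bertalan, B.~Zhu, Y.~Tang, and I.~G. Kevrekidis. Implementation and (inverse modified) error analysis for implicitly-templated ODE-nets. arXiv:2303.17824, 2023.

\end{thebibliography}

\appendix
\section{Proofs}
Throughout, $f$ and $f_\theta$ are as in Theorem~\ref{thm:main} and $r=\min\{r_1,r_2\}$. For a complex step $z$, define the \emph{defect} $E_zg$ and the \emph{correction} $C_zg$ of a field $g$ by
\begin{equation}\label{eq:defect}
E_zg(y)=\frac{\phi_{Sz,f}(y)-(\Phi_{z,g})^S(y)}{Sz}=\frac{\phi_{Sz,f}(y)-y}{Sz}-\sum_i\beta_ig(v_i),\qquad C_zg=g+E_zg,
\end{equation}
where the $v_i$ solve \eqref{eq:solver} with $h=z$. The singularity at $z=0$ is removable. Note that $\Loss=\norm{E_hf_\theta}_{\B(x,r_1)}$, and that the zero field satisfies $\norm{C_z0}_{\B(x,r_1)}\le m$ for $S|z|<r/m$.

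\subsection{Properties of Runge-Kutta Methods}\label{app:rk}
The correction is a contraction, at the price of a margin $\delta$ in the domain.

\begin{lemma}\label{lem:rk}
Let $y\in\B(x,r_1)$, $0<\delta\le r$ and $|z|<\rho:=\delta/(24\mu^2Sm)$. If $g$ and $\hat g$ are analytic and bounded by $2m$ on $\B(y,\delta)$, then their stages exist and are unique, and
\begin{equation}\label{eq:contract}
\norm{C_zg(y)-C_z\hat g(y)}\le\frac{|z|}{2\rho}\norm{g-\hat g}_{\B(y,\delta)},\qquad\norm{C_zg(y)}\le2m .
\end{equation}
Under these hypotheses $C_zg(y)$ depends analytically on $(z,y)$, even if $g$ itself depends analytically on $z$.
\end{lemma}

\begin{proof}
Put $s=\mu S|z|\le\delta/(24m)$, and let $V$ be the closed ball with center $y$ and radius $\delta/2$. By Cauchy's estimate on complex lines, an analytic field bounded by $M$ on $\B(y,\delta)$ has Lipschitz constant $2M/\delta$ on $V$.

Any stages of $g$ satisfy $\norm{v_i-y}\le2ms\le\delta/2$. Likewise, the right-hand side of the stage equations in \eqref{eq:solver} maps $V^{SI}$ into itself, and its Lipschitz constant is at most $4ms/\delta\le1/2$. So the stages exist and are unique. They are uniform limits of the fixed-point iterates starting from $v_i=y$, which gives the analytic dependence.

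Let $\hat v_i$ be the stages of $\hat g$, let $w=g-\hat g$, and put $d=\norm{w}_{\B(y,\delta)}$. Subtracting the stage equations gives $\max_i\norm{v_i-\hat v_i}\le sd+\frac12\max_i\norm{v_i-\hat v_i}$, so $\norm{v_i-\hat v_i}\le2sd$. Since $\sum_i\beta_i=1$,
\begin{equation*}
C_zg(y)-C_z\hat g(y)=\sum_i\beta_i\Big[\big(w(y)-w(v_i)\big)+\big(\hat g(\hat v_i)-\hat g(v_i)\big)\Big].
\end{equation*}
The norm of this sum is at most
\begin{equation*}
\mu\Big[\frac{2d}{\delta}\cdot2ms+\frac{4m}{\delta}\cdot2sd\Big]=\frac{12\mu ms}{\delta}\,d=\frac{|z|}{2\rho}\,d .
\end{equation*}
Taking $\hat g=0$ gives $\norm{C_zg(y)}\le m+\frac12\cdot2m=2m$.
\end{proof}

In particular, the case $\delta=r$ shows that $\Loss$ is well defined for $0<T<eT_0$.

\subsection{Estimation of the Truncation}\label{app:trunc}
\begin{lemma}\label{lem:trunc}
For every integer $K\ge0$ such that $\lambda:=(K+1)T/(eT_0)<1$,
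\begin{equation*}
\norm{f_\theta(x)-f_h^K(x)}\le\frac{3m\lambda^{K+1}+\Loss}{1-\lambda}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $N=K+1$ and $\delta=r/N$, and take $\rho$ from Lemma~\ref{lem:rk}, so that $\lambda=h/\rho$. Let $U_n=\B(x,r-n\delta)$ for $0\le n<N$, and let $U_N=\{x\}$. Then $\B(y,\delta)\subset U_n$ for every $y\in U_{n+1}$. For $|z|<\rho$, define
\begin{equation*}
g_0=0\ \text{ on }U_0,\qquad g_{n+1}=C_zg_n\ \text{ on }U_{n+1}\quad(0\le n<N).
\end{equation*}
By Lemma~\ref{lem:rk}, each $g_n$ is bounded by $2m$ and depends analytically on $(z,y)$. In particular, $G(z):=g_N(x)$ is analytic and bounded by $2m$ for $|z|<\rho$.

Fix $z$, and let $u$ be any analytic field bounded by $2m$ on $U_0$. Since $u-g_{n+1}=C_zu-C_zg_n-E_zu$, inequality \eqref{eq:contract} gives
\begin{equation*}
\norm{u-g_{n+1}}_{U_{n+1}}\le\frac{|z|}{\rho}\norm{u-g_n}_{U_n}+\norm{E_zu}_{U_1}.
\end{equation*}
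After $N$ steps we obtain the comparison inequality
\begin{equation}\label{eq:compare}
\norm{u(x)-G(z)}\le\Big(\frac{|z|}{\rho}\Big)^N\norm{u}_{U_0}+\frac{\norm{E_zu}_{U_1}}{1-|z|/\rho}.
\end{equation}
We apply it twice.

First, take $u=f_z^K$ and let $z\to0$, keeping $K$ and $\rho$ fixed. The closure of $U_0$ is a compact subset of $\B(x,r_1+r_2)$, so $\norm{u}_{U_0}\le m+\Oh(|z|)\le2m$ for small $z$, and $\norm{E_zu}_{U_1}=\Oh(|z|^N)$ by \eqref{eq:formal}. Thus \eqref{eq:compare} gives $f_z^K(x)-G(z)=\Oh(z^N)$. Since $f_z^K(x)$ is a polynomial in $z$ of degree less than $N$, it is the sum of the first $N$ terms of the Taylor series of $G$. Cauchy's estimate bounds the remaining terms at $z=h$:
\begin{equation*}
\norm{G(h)-f_h^K(x)}\le\sum_{k\ge N}2m\lambda^k=\frac{2m\lambda^N}{1-\lambda}.
\end{equation*}

Second, take $u=f_\theta$ and $z=h$. Then \eqref{eq:compare} gives
\begin{equation*}
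\norm{f_\theta(x)-G(h)}\le m\lambda^N+\frac{\Loss}{1-\lambda}.
\end{equation*}
Adding the last two inequalities proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For $K+1=\lfloor T_0/T\rfloor\ge1$ we have $\lambda\le1/e$. Hence $1/(1-\lambda)\le e/(e-1)$ and $\lambda^{K+1}\le e^{1-T_0/T}$. The claim follows from Lemma~\ref{lem:trunc}, because $3e^2/(e-1)<13$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}
\begin{proof}
If $pT>T_0$, the trivial bound $2m$ suffices. Otherwise apply Lemma~\ref{lem:trunc} with $K=p-1$ and $\lambda=pT/(eT_0)\le1/e$. Since $\Phi_{h,f}=\phi_{h,f}+\Oh(h^{p+1})$, the recursion of Section~\ref{sec:imde} gives $f_h^{p-1}=f$. Finally,
\begin{equation*}
\frac{3\lambda^p}{1-\lambda}\le\frac{3}{e-1}\Big(\frac{pT}{T_0}\Big)^p\le2\Big(\frac{pS}{T_0}\Big)^ph^p.\qedhere
\end{equation*}
\end{proof}

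\subsection{Other Integrators}\label{app:general}
This subsection is not needed for the theorems above. Let $\Phi$ be a consistent integrator such that $\Phi_{z,0}$ is the identity. Suppose there are $\kappa_1,\kappa_2>0$ with the following property. Whenever $g,\hat g$ are analytic and bounded by $M$ on $\B(y,\delta)$ and $|z|<\kappa_1\delta/M$, the value $(\Phi_{z,g})^S(y)$ depends analytically on $z$, $y$ and any analytic parameter of $g$, and
\begin{equation*}
\norm{(\Phi_{z,g})^S(y)-(\Phi_{z,\hat g})^S(y)}\le\kappa_2|z|\norm{g-\hat g}_{\B(y,\delta)}.
\end{equation*}
These conditions correspond to the first two items of Assumption 3.7 in \citet{zhu2022}.

Take $M=2m$. The exact flow cancels in $C_zg(y)-C_z\hat g(y)$, so this function of $z$ is analytic for $|z|<\kappa_1\delta/(2m)$ and bounded by $(1+\kappa_2)\norm{g-\hat g}_{\B(y,\delta)}$. It vanishes at $z=0$ by consistency. The Schwarz lemma therefore gives \eqref{eq:contract} with
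\begin{equation*}
\rho=\frac{c\,\delta}{m},\qquad c=\min\Big\{\frac1S,\ \frac{\kappa_1}{4(1+\kappa_2)}\Big\}.
\end{equation*}
Appendices~\ref{app:trunc}--\ref{app:order} then apply unchanged with $T_0=cSr/(em)$.

\end{document}
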